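# Censored Regressions with an Unbounded Endogenous Regressor: Identification and Optimal Rates without a Control Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based estimators of censored models with endogeneity rely on bounded regressors. With an unbounded regressor, the literature adds a first-stage model or settles for bounds. This paper determines what an independent instrument delivers by itself. Unrestricted quantile coefficients are not point identified at any level. Constant coefficients can be, even with a binary instrument, and relative tail thickness decides when. For power tails, the regressors need one more moment than the error. For normal data, the true coefficient is isolated in the identified set if the conditional variance of the index is below the error variance, and is an interior point if it is above. Regular root-$n$ estimation is impossible. We derive the optimal rate and attain it with a confidence set that is valid in finite samples and requires no knowledge of the tails.

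**Key words:** Censored regression, endogeneity, distributional effects, irregular identification

**JEL code:** C14, C24, C26

## 1 Introduction

The regression $Y=\max\{0,W'\beta+\varepsilon\}$ and its quantile version $Y=\max\{0,W'\beta(U)\}$ are standard models for expenditures with corner solutions. The regressor of interest is often endogenous. It is also often the logarithm of a price or of total expenditure, which has no natural bound.

One strand of the literature restricts only the relation between the error and an instrument $Z$. Hong and Tamer (2003) obtain point identification from instrument values at which the index is surely positive. Honoré and Hu (2004) re-censor residuals at a bound on the index. Chen (2018) and Wang and Chen (2021) estimate quantile coefficients when the endogenous regressor is discrete or bounded on one side. Chesher, Kim and Rosen (2023) drop support conditions and characterize identified sets.

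A second strand specifies a first stage with a scalar unobservable and uses it as a control variable (Blundell and Powell, 2007; Chernozhukov, Fernández-Val and Kowalski, 2015). Wang (2026), the starting point of this paper, takes this route because trimming an unbounded regressor invalidates the moment conditions. That leaves a basic question open. Is the support condition a limitation of existing estimators, or is the information absent from the data?

We answer the question in three parts.

First, unrestricted distributional effects cannot be recovered. With an unbounded regressor and a compactly supported instrument, no nonzero component of $\beta(\tau)$ is point identified, even when the model holds at every quantile level.

Second, constant coefficients can be recovered with no bound on the regressors, no large-support instrument and no first-stage model. The same is true of heterogeneous effects generated by exponential heteroskedasticity. Censoring conceals small latent outcomes, so the largest residuals remain informative if few of them are censored. For constant coefficients we find the threshold at which this works, for both power tails and normal tails.

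Third, the root-$n$ rate is lost, and we determine what replaces it. The optimal procedure uses the $k$ largest residuals, with $k$ chosen so that about $\sqrt k$ of them are censored.

The table gives the leading cases. Here $\sigma^2=\operatorname{Var}(\varepsilon)$ and $s^2=\operatorname{Var}(W'\beta\mid Z)$. The constant $\kappa$ equals $\sigma^2/s^2$ unless the latent outcome and the index are negatively correlated given $Z$.

| Design | Status of $\beta$ | Optimal rate |
|---|---|---|
| Student $t_\xi$ error, normal-tailed regressors | Globally identified | $n^{-1/2}(\log n)^{(\xi+2)/4}$ |
| Jointly normal, $s<\sigma$ | Identified within an explicit half-space | $n^{-(\kappa-1)/(2\kappa-1)+o(1)}$ |
| Jointly normal, $s>\sigma$ | Not identified, even locally | None |

Identification from large outcomes is due to D'Haultfœuille and Maurel (2013), who study sample selection with exogenous regressors; see also D'Haultfœuille, Maurel and Zhang (2018). Zero information and slow rates under identification at infinity appear in Chamberlain (1986), Andrews and Schafgans (1998) and Khan and Tamer (2010). Armstrong (2014) shows that variance-weighted moment inequalities adapt to such rates up to a logarithm. Those four papers use extreme values of exogenous variables, which a binary instrument does not have. Our lower bounds instead reassign the latent errors of censored units so as to conceal a false coefficient.

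Section 2 treats identification and estimation, and Section 3 the asymptotic properties. Section 4 adds heteroskedasticity. Section 5 concludes. Proofs are in the Appendix.

## 2 Identification and Estimation

Two applications illustrate the setting. In an Engel curve, log total expenditure is endogenous and unbounded. If households respond differently to the instrument, a scalar control variable need not exist. In a demand equation, log price is determined jointly with quantity, so its reduced form contains both demand and supply shocks. In either case an instrument can be independent of the structural error although the control function restriction fails.

**Notations.** We write $P_z$ for probability given $Z=z$. The relations $\lesssim$ and $\asymp$ hold up to positive constants. A positive function $g$ is *almost decreasing* if $g(t')\lesssim g(t)$ for all $t'\ge t$. The error has density $f$ and survival function $S$.

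### 2.1 Model and identification

Consider
$$Y=\max\{0,Y^*\},\qquad Y^*=q(W,\varepsilon),\qquad \varepsilon\text{ independent of }Z,\tag{2.1}$$
where $\varepsilon$ takes values in an open interval $\mathcal E$. For each $w$, the map $e\mapsto\max\{0,q(w,e)\}$ is continuous, nondecreasing, zero somewhere, and strictly increasing where positive. The law of $W\in\mathbb R^{K_W}$ given $(\varepsilon,Z)$ is unrestricted. The two main cases are
$$Y^*=W'\beta(U),\qquad \varepsilon=U\sim U(0,1),\tag{2.2}$$
$$Y^*=W'\beta+\varepsilon,\qquad \mathcal E=\mathbb R.\tag{2.3}$$
In (2.3), the unknown law of $\varepsilon$ absorbs the intercept.

Call $q$ *compatible* if it generates the observed law of $(Y,W,Z)$ for some error independent of $Z$. The assumptions below describe the true distribution. They are not imposed on competing structures.

Let $C=\sup\{e:q(W,e)\le0\}$ be the censoring threshold. Define the residual $E$ by $q(W,E)=Y$ when $Y>0$, and by $E=C$ when $Y=0$. We consider only $q$ for which $E$ exists almost surely. At the true structure, $E=\max\{\varepsilon,C\}$. Put $F_z(\cdot)=P_z(E\in\cdot\,,\,Y>0)$.

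**Lemma 1.** *The structure $q$ is compatible if and only if there is a measure $F$ on $\mathcal E$ such that, after removing a null set of $z$,*
$$F_z\le F,\qquad F(t,\infty)\le P_z(E>t)\quad\text{for all }t,z,\qquad \lim_{t\downarrow\inf\mathcal E}\inf_zP_z(E>t)=1.$$

Lemma 1 is a convenient form of the characterization in Chesher, Kim and Rosen (2023), and we claim no novelty for it. It implies the *threshold inequalities*
$$P_z(E>t,\ Y>0)\le P_{z'}(E>t),\tag{2.4}$$
which are versions of the competing-risks bounds of Peterson (1976).

**Assumption ID1 (Domination).** *The support of $Z$ is compact, and $f>0$ on $\mathcal E$. Given $Z=z$, the pair $(\varepsilon,W)$ has a density $\varphi(e,w\mid z)$ with respect to $de\times\mu(dw)$, for a $\sigma$-finite $\mu$. This density is continuous in $z$, and $\sup_z\varphi$ is integrable.*

**Assumption ID2 (Unbounded regressor).** *For each $t\in\mathcal E$, $\inf_zP_z(C>t\mid\varepsilon=e)>0$ for almost every $e$.*

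For a finitely supported instrument, ID1 only requires $f>0$ and a conditional density of $\varepsilon$ given $(W,Z)$. Under ID1, Assumption ID2 holds if one regressor has a nonzero coefficient at every level and has full support given the other regressors, $\varepsilon$ and $Z$.

We begin with (2.2). Call a $C^1$ coefficient process *regular* if, for every $w$ in the support, $w'\beta(u)$ is negative for small $u$ and has a positive derivative wherever it is nonnegative. Monotonicity is not required below the censoring point. Requiring it there would force the coefficient of a full-support regressor to be constant.

**Theorem 1.** *Let (2.2), ID1 and ID2 hold with regular $\beta(\cdot)$. Fix $0<\tau<u_1<1$. Let $\vartheta$ be a $C^1$ path that vanishes on $[u_1,1)$, with $\beta+\delta\vartheta$ regular for small $\delta>0$. Then, for all small $\delta>0$, the observed law is also generated by a model (2.2) whose coefficient at $\tau$ is $\beta(\tau)+\delta\vartheta(\tau)$.*

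*In particular, $(1-\delta)\beta(\tau)$ is always such a value. No nonzero coefficient is point identified at any level.*

Thus no sequential use of quantile levels can remove the support condition, and some further restriction is necessary. For constant coefficients the answer is different.

**Assumption ID3 (Heavy-tailed error).**

(i) *$S$ is regularly varying at infinity with index $-\xi<0$.*

(ii) *$P(\|W\|>t)=o(S(t)/t)$ and $\mathbb E[\|W\|^2\mid\varepsilon>t]=o(t)$.*

(iii) *For a bounded vector $\zeta=\zeta(Z)$, the matrix $\operatorname{Cov}(\zeta,W\mid\varepsilon=e)$ converges, as $e\to\infty$, to a matrix $\Gamma$ of full column rank.*

Part (iii) says that the instrument remains relevant for units with large errors. If the data happen to have an additive first stage with errors jointly independent of $Z$, it is the rank condition of linear IV.

**Theorem 2.** *Under (2.3) and ID3, every $b\ne\beta$ violates (2.4). Hence $\beta$ is globally point identified. If $o(S(t)/t)$ in ID3(ii) is weakened to $O(S(t)/t)$, the identified set can contain a neighborhood of $\beta$.*

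The next example is the textbook design for a Tobit model with endogeneity.

**Example 1 (Normal design).** The instrument has finite support. Given $Z=z$, the pair $(\varepsilon,W)$ is normal with mean $(\mu_\varepsilon,m_z)$ and a covariance matrix that does not depend on $z$. The differences $m_z-m_{z'}$ span $\mathbb R^{K_W}$. Also $\operatorname{Var}(\varepsilon\mid W,Z)>0$ and $s>0$.

**Theorem 3.** *Consider (2.3) and Example 1.*

(i) *If $s<\sigma$, then $\beta$ belongs to the open set*
$$\mathcal D=\{b:\ 2\operatorname{Cov}(Y^*,W'b\mid Z)<\operatorname{Var}(Y^*\mid Z)\},$$
*and every other point of $\mathcal D$ violates (2.4).*

(ii) *If $s>\sigma$, then every $b$ in a neighborhood of $\beta$ is compatible.*

The threshold $s=\sigma$ does not involve the censoring rate or the strength of the instrument.

### 2.2 Tail estimation

Consider (2.3) with a compact parameter space $\mathcal B\ni\beta$. The residual at $b$ is $E_b=Y-W'b$. Suppose that $Z$ takes $L\ge2$ values. We condition on the instruments and take $2n$ observations in each cell, with $n\ge3$. Cutting unequal cells to a common size affects only constants. Split each cell into an auxiliary half and a main half.

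*Step 1: threshold selection.* In the pooled auxiliary halves, let $N(b,t)$ count the residuals $E_b>t$, and let $N^c(b,t)$ count those among them with $Y=0$. Set
$$\hat t(b)=\inf\{t:\ N^c(b,t)^2\le N(b,t)\}.$$

*Step 2: comparison across instrument values.* In the main half of cell $z$, let $N_z(b,t)$ count the residuals above $t$, and let $N_z^u(b,t)$ count those among them with $Y>0$. With $0/0=0$, put
$$T(b,t)=\max_{z\ne z'}\frac{(N_z^u-N_{z'})_+}{\sqrt{N_z+N_{z'}}},\qquad Q_n(b)=\max\Big\{T(b,\hat t(b)),\ \frac{\sup_tT(b,t)}{\sqrt{\log n}}\Big\}.$$

*Step 3: estimation.* Choose $\hat\beta\in\mathcal B$ with $Q_n(\hat\beta)\le\inf_{\mathcal B}Q_n+1$. The confidence set of level $1-\nu$ is
$$\mathcal C_n=\big\{b\in\mathcal B:\ Q_n(b)\le\sqrt{2\log(7L^2/\nu)}\big\}.$$

The second term of $Q_n$ eliminates distant values of $b$. The first separates nearby values without a logarithmic loss.

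## 3 Asymptotic Properties

This section concerns (2.3). For $d=\beta-b$, the latent residual is $Y^*-W'b=\varepsilon+W'd$. Let $h_z^d$ and $H_z^d$ be its density and survival function given $Z=z$. Define
$$B_z^d(t)=P_z(Y=0,\ -W'b>t),\qquad A_z^d(t)=P_z(\varepsilon+W'd\le t<-W'b),$$
and write $B_z=B_z^0$. The basic relation is
$$P_z(E_b>t,\ Y>0)\ \le\ H_z^d(t)\ \le\ P_z(E_b>t)=P_z(E_b>t,\ Y>0)+B_z^d(t).\tag{3.1}$$

**Theorem 4.** *Let ID1 and ID2 hold. Fix $d\ne0$, and suppose that $\delta\mapsto(h_Z^{\delta d})^{1/2}$ is differentiable at zero in $L^2(P_Z\times de)$, where $P_Z$ is the law of $Z$. Then the Hellinger distance from the observed law to the set of laws with coefficient $\beta-\delta d$ is $o(\delta)$.*

*Consequently, any confidence set with coverage at least $1-\nu$ throughout model (2.3) satisfies*
$$\liminf_n P(\text{diameter}\ge M/\sqrt n)\ge1-2\nu\qquad\text{for every }M.$$

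The information for $\beta$ is therefore zero even when $\beta$ is identified. To obtain the actual rate, we impose regularity on the tails.

**Assumption A1 (Regular tails).** *The instrument has finite support. There are $t_0\ge1$, $r>0$, $c>0$ and $p\in\mathbb R$ such that the following hold with $J(t)=t^pS(t)$.*

(i) *Each $B_z$ is continuous and positive. The functions $e^{ct}B_z(t)/S(t)^{1+c}$ and $t^{2p}S(t)$ are almost decreasing on $[t_0,\infty)$.*

(ii) *Uniformly over $t\ge t_0$ and $\|d\|\le t^{-r}$, we have $H_z^d(t)\asymp S(t)$ and $A_z^d(t)\asymp B_z^d(t)\asymp B_z(t)$.*

(iii) *Over the same range,*
$$\max_{z,z'}|H_z^d(t)-H_{z'}^d(t)|\gtrsim\|d\|J(t),\qquad \max_{z,z'}\int_t^\infty\Big(\sqrt{h_z^d}-\sqrt{h_{z'}^d}\Big)^2\lesssim\frac{\|d\|^2J(t)^2}{S(t)}.$$

**Assumption A2.** *Every $b\in\mathcal B\setminus\{\beta\}$ violates (2.4).*

Assumption A1(i) makes censored units rare among the large residuals. Part (ii) says that very small changes of the coefficient do not alter the order of tail probabilities, and that a fixed share of the censored units with thresholds above $t$ have errors below $t$. Part (iii) defines $J(t)$ as the strength of the instrument at threshold $t$. Theorems 2 and 3 give primitive conditions for A2. The procedure uses none of the constants in A1.

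Let $B=\max_zB_z$. For large $n$, define $t_n\ge t_0$ and $\delta_n$ by
$$nB(t_n)^2=S(t_n),\qquad \delta_n=\frac{B(t_n)}{J(t_n)}=\frac{t_n^{-p}}{\sqrt{nS(t_n)}}.\tag{3.2}$$
Define $\underline t_n$ and $\underline\delta_n$ in the same way from $\min_zB_z$.

**Theorem 5.**

(i) *Under (2.3) alone, $P(\beta\in\mathcal C_n)\ge1-\nu$ for every $n\ge3$.*

(ii) *Under ID1, A1 and A2, both $\|\hat\beta-\beta\|$ and $\sup_{b\in\mathcal C_n}\|b-\beta\|$ are $O_p(\delta_n)$.*

(iii) *Let ID1, ID2 and A1 hold. For each $\eta>0$ there are $c_0>0$ and laws $P_n$ in model (2.3), with coefficients at distance $c_0\underline\delta_n$ from $\beta$, such that the samples from $P$ and $P_n$ are within total variation $\eta$ for large $n$. Hence every confidence set with coverage at least $1-\nu$ throughout the model satisfies*
$$P(\text{diameter}\ge c_0\underline\delta_n)\ge1-2\nu-\eta,$$
*and no estimator has error $o_p(\underline\delta_n)$ under both $P$ and $P_n$.*

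(iv) *Suppose also that $Z$ is binary, $W$ is scalar, and $h_1^d-h_0^d$ has the sign of $d$ on $[t_0,\infty)$ for small $d$. Then (iii) holds with $\delta_n$ in place of $\underline\delta_n$.*

The bounds match up to constants under (iv), and also whenever $\underline\delta_n\asymp\delta_n$. We evaluate them in Example 1 and in the following design.

**Example 2 (Student error).** The error is Student $t_\xi$, the instrument has finite support, and
$$W=m_Z+\rho(\varepsilon)+\Sigma_Z^{1/2}V.$$
Here $V$ is standard normal and independent of $(\varepsilon,Z)$, each $\Sigma_z$ is nonsingular, and $\rho$ is smooth with compactly supported derivative. The differences $m_z-m_{z'}$ span $\mathbb R^{K_W}$, and $\beta\ne0$.

**Corollary 1.** *Assumptions ID1, ID2, A1 and A2 hold in the following cases.*

(i) *In Example 1 with $s<\sigma$ and $\mathcal B\subset\mathcal D$, both $\delta_n$ and $\underline\delta_n$ equal $n^{-(\kappa-1)/(2\kappa-1)+o(1)}$, where*
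$$\kappa=\frac{\sigma^2}{s^2}+\frac{\sigma^2(\lambda-1)_+^2}{\sigma^2-\lambda^2s^2},\qquad \lambda=-\frac{\operatorname{Cov}(\varepsilon,W'\beta\mid Z)}{s^2}.$$

(ii) *In Example 2, $\delta_n\asymp\underline\delta_n\asymp n^{-1/2}(\log n)^{(\xi+2)/4}$.*

For instance, $\sigma^2=2s^2$ and $\lambda\le1$ give the exponent $1/3$.

With a heavy-tailed error there is also an asymptotically normal estimator that allows any instrument. Let $\psi$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Given a random sample of size $n$, let $\tilde\beta$ minimize over $\mathcal B$ the norm of
$$M_n(b)=\frac1n\sum_{i=1}^n(\zeta_i-\bar\zeta)\,\psi\Big(\frac{Y_i-W_i'b}{T_n}\Big).$$
This is a re-censored moment in the spirit of Honoré and Hu (2004), with a diverging threshold in place of a bound.

**Theorem 6.** *Let ID3 hold with square $\Gamma$, and let $\mathcal B$ be convex with $\beta$ in its interior. Put $c_1=1/(4\max_{\mathcal B}\|b\|)$. Suppose that $T_n\to\infty$, $nP(\|W\|>c_1T_n)\to0$ and $nS(T_n)/T_n^2\to\infty$. Then*
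$$\frac{\sqrt n\,\mathbb E\psi'(\varepsilon/T_n)}{T_n\operatorname{sd}\psi(\varepsilon/T_n)}\,(\tilde\beta-\beta)\ \Rightarrow\ N\big(0,\ \Gamma^{-1}\operatorname{Var}(\zeta)\,\Gamma'^{-1}\big).$$
*The normalizing factor has order $\sqrt{nS(T_n)}/T_n$.*

In Example 2, taking $T_n$ to be a large multiple of $\sqrt{\log n}$ attains the optimal rate.

## 4 Extension: Non-additive Structure

Theorem 1 concerns unrestricted heterogeneity. Heterogeneity that comes from a parametric scale function can be identified. Consider
$$Y=\max\{0,\ W'\beta+e^{W'\gamma}\varepsilon\},\qquad\varepsilon\text{ independent of }Z.\tag{4.1}$$

**Theorem 7.** *Let ID3(i) hold, and let $\zeta(Z)$ be bounded. Suppose that:*

(i) *for some $e_0>0$ and every $a>0$, both $\mathbb Ee^{a\|W\|}$ and $\sup_{e\ge e_0}\mathbb E[e^{a\|W\|}\mid\varepsilon=e]$ are finite;*

(ii) *the law of $(W,\zeta)$ given $\varepsilon=e$ converges weakly as $e\to\infty$;*

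(iii) *under the limit law, $\operatorname{Cov}(\zeta,e^{W'v})\ne0$ for all $v\ne0$, and $\operatorname{Cov}(\zeta,We^{-W'\gamma})$ has full column rank.*

*Then $(\beta,\gamma)$ is point identified. So is the marginal effect $\beta+\gamma(y-w'\beta)$ of every unit with $W=w$ and $Y=y>0$.*

With scalar $W$ and binary $Z=\zeta$, the first part of (iii) holds if the two limiting laws of $W$ are distinct and stochastically ordered.

## 5 Conclusion

With an unbounded endogenous regressor, an independent instrument of compact support identifies no nonzero unrestricted quantile coefficient and permits no regular root-$n$ inference. It does identify finite-dimensional effects when the error has the heavier tail, and nearly the parametric rate is then possible. These results measure what a control function restriction contributes. We have not treated the boundary $s=\sigma$, or optimal rates with continuous instruments.

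# Appendix

## A.1 Proofs

**Proof of Lemma 1.** For necessity, take $F$ to be the law of the error. The error equals $E$ when $Y>0$ and never exceeds $E$.

For sufficiency, we first complete $F$ to a probability measure. The function
$$v(t)=\inf_zP_z(E>t)-F(t,\infty)$$
is nonnegative and tends to $1-F(\mathcal E)$ at the lower endpoint. Fix any $t_1\in\mathcal E$. The right-continuous version of $1\{t<t_1\}\inf_{t'\le t}v(t')$ is the survival function of a measure of mass $1-F(\mathcal E)$, located at or below $t_1$. Adding it to $F$ gives a probability measure $G$ with $G\ge F_z$ and $G(t,\infty)\le P_z(E>t)$.

The measure $G-F_z$ has mass $P_z(Y=0)$, and
$$(G-F_z)(t,\infty)\le P_z(C>t,\ Y=0).$$
A quantile coupling therefore assigns to the censored units errors that are at most $C$ and have sub-distribution $G-F_z$. Assign the error $E$ to the uncensored units. The resulting error reproduces $Y$ and has law $G$ for every $z$. ∎

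Two further lemmas underlie the impossibility results.

**Lemma A.1.** *Let ID1 hold. For each $w$, let $\Psi_\delta(w,\cdot)$ be a $C^1$ map with positive derivative on an open interval $I_w$. Suppose that it converges to the identity $\Psi_0$ in $C^1$ on compact subsets as $\delta\to0$. Let $g_z^\delta$ be the sub-density of $\Psi_\delta(W,\varepsilon)$ on $\{\varepsilon\in I_W\}$, given $Z=z$. Then $\int\sup_z|g_z^\delta-g_z^0|\to0$.*

*Proof.* Fix $w$. View $e\mapsto\varphi(e,w\mid\cdot)1\{e\in I_w\}$ as an integrable function with values in the separable Banach space of continuous functions of $z$. Changing variables by $\Psi_\delta$ is an isometry of the corresponding $L^1$ space. These isometries converge to the identity on continuous compactly supported functions, and hence on all functions. Integrate over $w$ by dominated convergence. ∎

Let $k_z^d$ be the sub-density of $\varepsilon+W'd$ on $\{Y=0\}$. Lemma A.1 gives, as $d\to0$,
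$$\int\sup_z|h_z^d-f|+\int\sup_z|k_z^d-k_z^0|\to0.\tag{A.1}$$
In both models, let $k_*$ be the infimum over $z$ of the sub-density of the true error on $\{Y=0\}$. For each integer or rational $t>e$ in $\mathcal E$, it is at least $f(e)\inf_zP_z(C>t\mid\varepsilon=e)$. Thus ID2 implies $k_*>0$ almost everywhere.

**Lemma A.2.** *Let $Y=\max\{0,W'b+\tilde\varepsilon\}$, where $\tilde\varepsilon$ may depend on $Z$. Let $\tilde h_z$ be its conditional density, with $\sup_z\tilde h_z$ integrable, and let $\tilde k_z$ be its sub-density on $\{Y=0\}$. Then $b$ is compatible if, for all $t$ and $z$,*
$$\int_t^\infty\big(\sup_{z'}\tilde h_{z'}-\tilde h_z\big)\ \le\ P_z(\tilde\varepsilon\le t<-W'b)+\int_t^\infty\inf_{z'}\tilde k_{z'}.\tag{A.2}$$

*Proof.* Let $F$ have density $\sup_z\tilde h_z-\inf_z\tilde k_z$. It dominates $F_z$, whose density is $\tilde h_z-\tilde k_z$. By (A.2),
$$F(t,\infty)\le P_z(\tilde\varepsilon>t)+P_z(\tilde\varepsilon\le t<-W'b)=P_z(E_b>t).$$
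Finally, $P_z(E_b\le t)\le\int_{-\infty}^t\sup_z\tilde h_z\to0$ as $t\to-\infty$. Apply Lemma 1. ∎

We repeatedly use the following observation.

**(∗)** Under ID2, fix $t_1$. If $\int\sup_z|\tilde h_z-f|$ and $\int\sup_z|\tilde k_z-k_z^0|$ are small enough, then (A.2) holds for all $t\le t_1$. Indeed, its left side is uniformly small, while its right side is at least $\frac12\int_{t_1}^\infty k_*>0$.

**Proof of Theorem 1.** Let $\tilde E$ be the residual under $\beta+\delta\vartheta$. Regularity implies that $\tilde E$ exists and converges pointwise to $E$. Also $\{\tilde E>t\}=\{E>t\}$ for $t\ge u_1$.

Let $\omega(u)$ be the supremum over $z$ of the absolute difference between the sub-densities of $\tilde E$ and $E$ on $\{Y>0\}$. It vanishes above $u_1$. Lemma A.1, with $I_w=(C(w),1)$, gives $\int\omega\to0$. For small $\delta$,
$$a=\int_\tau^1\omega\Big/\int_\tau^1k_*<1.$$
Let $F$ have density $1-k_*+\omega$ on $(0,\tau]$ and $1-ak_*+\omega$ on $(\tau,1)$. It dominates the uncensored sub-distribution of $\tilde E$ for each $z$, and $F(\tau,1)=1-\tau$.

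For $t\ge u_1$, we have $F(t,1)\le1-t\le P_z(\tilde E>t)$. For $t<u_1$, fix $u_2\in(u_1,1)$ and $0<\eta<u_2-u_1$. Domination gives, uniformly in $t$ and $z$,
$$P_z(\tilde E>t)\ge P_z(E>t+\eta)-o(1)=1-t-\eta+P_z(U\le t+\eta<C)-o(1).$$
Therefore
$$P_z(\tilde E>t)-F(t,1)\ \ge\ P_z(U\le t+\eta<C)+\int_{t\wedge\tau}^\tau k_*-\eta-o(1).$$
For $t\le\tau/2$, the integral is at least $\int_{\tau/2}^\tau k_*>0$. For $\tau/2<t<u_1$, the probability on the right is at least $\inf_zP_z(U\le\tau/2,\ C>u_2)$, which is positive by ID2. Taking $\eta$ and then $\delta$ small makes the difference uniformly positive for $t<u_1$. The limit condition of Lemma 1 follows from domination and $\tilde E>0$.

Complete $F$ as in Lemma 1 with $t_1=\tau$. The added measure has an atom at $\tau$. Spread its mass at each point $x$ uniformly over $(0,x)$, which preserves all the inequalities. The resulting distribution function $G$ is continuous and strictly increasing, and $G(\tau)=\tau$. Applying $G$ to the new error gives a uniform rank independent of $Z$. The corresponding coefficient process $(\beta+\delta\vartheta)\circ G^{-1}$ has the stated value at $\tau$.

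Finally, take $\vartheta=-\chi\beta$, where $\chi$ is smooth, nonincreasing, equal to one up to $\tau$, and zero from $u_1$ onward. Multiplication by the positive nondecreasing function $1-\delta\chi$ preserves regularity. ∎

**Proof of Theorem 2.** Suppose that $b$ satisfies (2.4), and put $\zeta_0=\zeta-\mathbb E\zeta$. By (2.4), the intervals between the two outer probabilities in (3.1) have a point in common across $z$. Each $H_z^d(t)$ is within $B_z^d(t)$ of that point. Hence
$$\|\mathbb E[\zeta_0H_Z^d(t)]\|\lesssim P(-W'b>t)=o(S(t)/t).$$
Take $\psi$ as in Section 3, so that $\psi(x/T)=\int_1^2\psi'(y)1\{x>Ty\}\,dy$. Since $\mathbb E[\zeta_0\psi(\varepsilon/T)]=0$,
$$\mathbb E\Big[\zeta_0\Big\{\psi\Big(\frac{\varepsilon+W'd}T\Big)-\psi\Big(\frac\varepsilon T\Big)\Big\}\Big]=o(S(T)/T).$$

The event $|W'd|>T/2$ has probability $o(S(T)/T)$. On its complement, the remainder in a first-order Taylor expansion is at most a constant times $T^{-2}\|W\|^21\{\varepsilon>T/2\}$. The same bound covers the linear term on $|W'd|>T/2$. By ID3(ii), this bound has expectation $o(S(T)/T)$. Thus
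$$\mathbb E[\psi'(\varepsilon/T)\zeta_0W']\,d=o(S(T)).$$
By ID3(iii), the matrix on the left is $\mathbb E\psi'(\varepsilon/T)\,(\Gamma+o(1))$. Regular variation gives
$$\frac{\mathbb E\psi'(\varepsilon/T)}{S(T)}\to\int_1^2\psi'(x)\,\xi x^{-\xi-1}dx>0.$$
Hence $\Gamma d=0$ and $b=\beta$.

For sharpness, let $\varepsilon\sim t_\xi$ with $\xi>1$, $V\sim t_{\xi+1}$, and $Z\in\{0,1\}$ be independent. Put $W=Z+V$ and $\beta=1$. Then ID1, ID2 and the weakened ID3 hold. We have $h_1^d(x)=h_0^d(x-d)$ and $(h_0^d)'(x)=\mathbb Ef'(x-dV)$. For $|d|\le1/3$ and large $t$,
$$\int_t^\infty|h_1^d-h_0^d|\lesssim|d|\Big(\int_{t/2}^\infty|f'|+P(|V|>t)\Big)\lesssim|d|\,t^{-\xi-1},$$
whereas
$$A_z^d(t)\ge P(\varepsilon\le0)\,P_z(-3t\le W\le-2t)\gtrsim t^{-\xi-1}.$$
For small $d$, condition (A.2) with $\tilde\varepsilon=\varepsilon+Wd$ thus holds above a fixed $t_1$. It holds below $t_1$ by (A.1) and (∗). ∎

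**Proof of Theorem 3.** (i) The set $\mathcal D$ consists of those $b$ with
$$\operatorname{Var}(Y^*-W'b\mid Z)>\operatorname{Var}(W'b\mid Z),$$
so it contains $\beta$. For any other $b\in\mathcal D$, choose $z,z'$ with $(m_z-m_{z'})'d>0$. The latent residual is normal with the same variance in both cells, so $H_{z'}^d(t)=o(H_z^d(t))$. The variance inequality gives $B_z^d(t)+B_{z'}^d(t)=o(H_z^d(t))$. By (3.1), inequality (2.4) fails for large $t$.

(ii) Choose $\sigma<s_1<s$. For small $d$, the conditional standard deviations of $\varepsilon+W'd$ and $-W'b$ are bounded away from $s_1$, from below and above respectively. The regression slope of the former on the latter is then bounded away from one in absolute value. Given $-W'b\in(t,t+1)$, the event $\varepsilon+W'd\le t$ therefore has probability tending to one. Above a fixed $t_1$, uniformly in small $d$,
$$\sum_{z'}H_{z'}^d(t)\le e^{-t^2/(2s_1^2)}\le A_z^d(t).$$
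This proves (A.2) for $t\ge t_1$. Use (A.1) and (∗) for the remaining $t$. ∎

**Proof of Theorem 4.** Fix $t_1$ with $S(t_1)\le1/2$. Put $b=\beta-\delta d$, and abbreviate $h_z=h_z^{\delta d}$ and $H_z=H_z^{\delta d}$. Keep the law of $W$ given $Z$ and the latent residual, choosing it arbitrarily where $h_z=0$. Replace the density of that residual by
$$\tilde h_z=f\,1_{(t_1,\infty)}+\frac{1-S(t_1)}{1-H_z(t_1)}\,h_z\,1_{(-\infty,t_1]}.$$
For $t\ge t_1$, the left side of (A.2) is zero. Since $|\tilde k_z-k_z^{\delta d}|\le|\tilde h_z-h_z|$, (A.1) and (∗) cover $t<t_1$ when $\delta$ is small. The new observed law is thus generated by the model with coefficient $b$.

The observed variables are the same function of $(W,Z)$ and the latent residual under both laws. Their squared Hellinger distance is therefore at most $\mathbb E\int(\sqrt{\tilde h_Z}-\sqrt{h_Z})^2$. Put $I_z=\int_{t_1}^\infty(\sqrt{h_z}-\sqrt f)^2$. The part of the integral below $t_1$ is at most
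$$\frac{(H_z(t_1)-S(t_1))^2}{1-S(t_1)}\le8I_z,$$
by the Cauchy–Schwarz inequality. If $g_Z$ is the assumed derivative, the squared distance is at most
$$9\delta^2\Big(\mathbb E\int_{t_1}^\infty g_Z^2+o(1)\Big).$$
Letting $t_1\to\infty$ proves the first claim.

With $\delta=M/(\|d\|\sqrt n)$, the two sample laws can thus be chosen to merge in total variation. A valid confidence set contains both coefficients with $P$-probability at least $1-2\nu-o(1)$. ∎

**Proof of Theorem 5.**

*Step 1. Coverage.* Let $\Lambda_z(t)$ count the true errors above $t$ in the main half of cell $z$. At $b=\beta$, we have $N_z^u\le\Lambda_z\le N_z$, so
$$T(\beta,t)\le\max_{z\ne z'}\frac{|\Lambda_z-\Lambda_{z'}|}{\sqrt{\Lambda_z+\Lambda_{z'}}}.$$
Pair the $i$th errors of two cells, and condition on the unordered pairs and the auxiliary data. Then $\Lambda_z-\Lambda_{z'}$ is a sum of at most $\Lambda_z+\Lambda_{z'}$ independent signs. By Hoeffding's inequality, the ratio exceeds $x$ with probability at most $2e^{-x^2/2}$. The threshold $\hat t(\beta)$ is fixed under this conditioning, and varying $t$ gives at most $2n$ nontrivial configurations. For $x^2\ge2$ and $n\ge3$,
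$$P(Q_n(\beta)>x)\le\tfrac12L^2\big(2e^{-x^2/2}+4n^{1-x^2/2}\big)\le7L^2e^{-x^2/2}.$$
This proves (i) and shows that $Q_n(\beta)=O_p(1)$.

*Step 2. Preliminary bounds.* Let $\Xi(t)=nB(t)^2/S(t)$. By A1(i), for $t'\ge t\ge t_0$,
$$\Xi(t)\lesssim nS(t)^{1+2c}e^{-2ct},\qquad \frac{\Xi(t')}{\Xi(t)}\lesssim\frac{S(t')}{S(t)}e^{-2c(t'-t)}.\tag{A.3}$$
Consequently $t_n$ exists, $t_n\to\infty$, $t_n\lesssim\log n$ and $nS(t_n)\gtrsim n^{2c/(1+2c)}$. In particular, $\delta_n$ is bounded by a negative power of $n$. The same holds for $\underline t_n$ and $\underline\delta_n$. Assumption A1(i) also shows that $J$, $J/\sqrt S$ and $B_z/J$ are almost decreasing, that $B\lesssim S$, and that $B/J=o(t^{-r})$.

For $t\ge t_0$ and $\|d\|\le t^{-r}$, (3.1) and A1 give $P_z(E_b>t)\asymp S(t)$ and, for constants $a_1,a_2>0$,
$$\max_{z,z'}\{P_z(E_b>t,\ Y>0)-P_{z'}(E_b>t)\}\ge a_1\|d\|J(t)-a_2B(t).\tag{A.4}$$

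The events $\{E_b>t\}$, together with their intersections with $\{Y=0\}$ and $\{Y>0\}$, form a VC class. We use two standard facts about the empirical measure $\mathbb P_n$ on such a class.

- With probability tending to one, $|\mathbb P_n(D)-P(D)|\lesssim\sqrt{P(D)\log n/n}+\log n/n$ for all its sets $D$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). We work on this event.
- The expected supremum of $|\mathbb P_n(D)-P(D)|$ over its sets $D\subset D_0$ is $\lesssim\sqrt{P(D_0)/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

*Step 3. Distant coefficients.* Fix a small $d_0>0$. By A2, each $b\in\mathcal B$ with $\|d\|\ge d_0$ strictly violates (2.4) at some $t$. After increasing $t$ slightly, we may replace the right side of (2.4) by $P_{z'}(E_b\ge t)$. The violation is then lower semicontinuous in $b$. By compactness, $\sup_tT(b,t)\gtrsim\sqrt n$ uniformly over these $b$.

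Next put $r_n=(2t_n)^{-r}/\sqrt{K_W}$, and suppose that $r_n\le\|d\|\le d_0$. Take $t=\min\{\|d\|^{-1/r},t_n\}$, so that $\|d\|\le t^{-r}\lesssim\|d\|$. If $d_0$ is small and $n$ is large, the right side of (A.4) is $\gtrsim\|d\|J(t)$. Moreover,
$$\sqrt n\,\|d\|\frac{J(t)}{\sqrt{S(t)}}\gtrsim\frac{r_n}{\delta_n},$$
which grows polynomially. The standardized sampling error is $O(\sqrt{\log n})$, because $nS(t)\ge nS(t_n)\gg\log n$. Therefore $\inf_{\|d\|\ge r_n}Q_n(b)\to\infty$ in probability.

*Step 4. Nearby coefficients.* Let $\|d\|\le r_n$. For a large constant $M$, choose $t^-<t_n<t^+$ with $\Xi(t^-)=M$ and $\Xi(t^+)=1/M$. By (A.3), $t^+-t^-=O(1)$, and on $[t^-,t^+]$ each of $S$, $B$ and $J$ has the order of its value at $t_n$.

Since $nB(t^+)\asymp\sqrt{nS(t_n)}\gg\log n$, the first VC bound and A1(ii) give
$$N^c(b,t)^2/N(b,t)\asymp\Xi(t)\qquad\text{on }[t_0,t^+],$$
for large $n$, with constants that do not depend on $M$. For $t<t_0$, the ratio is $\gtrsim n$. Taking $M$ large shows that $\hat t(b)\in[t^-,t^+]$ for all these $b$.

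Because $E_b$ is linear in $b$, every event $\{E_b>t\}$ with $\|d\|\le r_n$ and $t\ge t^-$ lies in
$$\bigcup_v\{E_{\beta-v}>t^-\},$$
where $v$ ranges over the vertices of $[-r_n,r_n]^{K_W}$. This union has probability $\lesssim S(t_n)$. By the second VC bound, the sampling error is $O_p(\sqrt{S(t_n)/n})$ uniformly. Combining this with (A.4) and (3.2), we obtain, for some $a_3>0$,
$$T(b,\hat t(b))\ge a_3\|d\|/\delta_n-O_p(1)$$
uniformly over $\|d\|\le r_n$. Steps 1, 3 and 4 prove (ii).

*Step 5. Lower bound.* Let $\|d\|=c_0\underline\delta_n$ and $t^*=\underline t_n$. For large $n$, $\|d\|\le(t^*)^{-r}$. Fix a cell $z_0$. Keep the law of $W$ given $Z$ and the latent residual, and replace the density of that residual by
$$\tilde h_z=h_{z_0}^d1_{(t^*,\infty)}+c_zh_z^d1_{(-\infty,t^*]},\qquad c_z=\frac{1-H_{z_0}^d(t^*)}{1-H_z^d(t^*)}.$$
For $t_0\le t\le t^*$, A1(ii)–(iii) and the Cauchy–Schwarz inequality give
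$$\int_t^\infty|h_z^d-h_{z'}^d|\lesssim\|d\|J(t).$$
In particular, $c_z=1+O(\|d\|J(t^*))$. We check (A.2) on three ranges.

- For $t\ge t^*$, its left side is zero.
- For $t_0\le t<t^*$, its left side is $\lesssim c_0\underline\delta_nJ(t)$. Its right side is at least $c_zA_z^d(t)\gtrsim B_z(t)\gtrsim\underline\delta_nJ(t)$, since $B_z/J$ is almost decreasing. So (A.2) holds when $c_0$ is small.
- For $t<t_0$, use (A.1) and (∗), as in the proof of Theorem 4.

The new observed law $P_n$ is therefore generated by the model with coefficient $\beta-d$. In each cell, its squared Hellinger distance from $P$ is at most
$$\int_{t^*}^\infty\Big(\sqrt{h_z^d}-\sqrt{h_{z_0}^d}\Big)^2+(\sqrt{c_z}-1)^2\ \lesssim\ \frac{\|d\|^2J(t^*)^2}{S(t^*)}=\frac{c_0^2}n.$$
The total variation between the samples is thus $\lesssim c_0$. This proves (iii).

For (iv), use $t^*=t_n$ and $|d|=c_0\delta_n$. Let $z_0$ maximize $B_z(t_n)$, and call the other cell $z_1$. Choose the sign of $d$ so that $h_{z_0}^d\le h_{z_1}^d$ on $[t_0,\infty)$. Then $c_{z_1}\ge1$, and the left side of (A.2) vanishes for $z_1$ at all $t\ge t_0$. On the middle range, only the bound $B_{z_0}(t)\gtrsim\delta_nJ(t)$ is needed. The rest is unchanged. ∎

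**Proof of Corollary 1.** In both examples, ID1 and ID2 hold because $Z$ is finite, $\varepsilon$ has a conditional density given $(W,Z)$, and $C=-W'\beta$ is nondegenerate normal given $(\varepsilon,Z)$. Assumption A2 follows from Theorem 3 in Example 1, and from Theorem 2 with $\zeta=m_Z$ in Example 2. We verify A1 with $r=2$ and large $t_0$.

(i) The latent residual is normal with mean $\mu_\varepsilon+m_z'd$ and common variance $\sigma^2+O(\|d\|)$. When $\|d\|t^2\le1$, Mills' ratio gives $H_z^d(t)\asymp S(t)$. A shift of size $\Delta=O(t^{-2})$ changes this tail probability by an amount $\asymp|\Delta|tS(t)$. It contributes at most
$$\Delta^2\int_{t-|\Delta|}^\infty\Big[\big(\sqrt{h_z^d}\big)'\Big]^2\lesssim\Delta^2t^2S(t)$$
to the integral in A1(iii). The largest shift between cells has order $\|d\|$. Hence A1(iii) holds with $p=1$.

Write $B_z(t)=\int_t^\infty\ell_z$, where $\ell_z(x)$ is the conditional density of $C$ at $x$ times $P_z(\varepsilon\le x\mid C=x)$. Given $C$ and $Z$, the error is normal with regression slope $\lambda$ and variance $\sigma^2-\lambda^2s^2$. Mills' ratio yields
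$$(\log\ell_z)'(x)=-(\kappa/\sigma^2+o(1))\,x.$$
Thus $B_z(t)\asymp\ell_z(t)/t$ and $B_z=S^{\kappa+o(1)}$. Since $\kappa>1$, A1(i) holds for $0<c<\kappa-1$.

For $x\in[t,t+1/t]$, we have $P_z(\varepsilon\le t\mid C=x)\asymp P_z(\varepsilon\le x\mid C=x)$. Integrating over this interval gives $A_z^0\gtrsim B_z$, and $A_z^0\le B_z$ always. On a ball of radius $Mt$, the normal densities of $(\varepsilon+W'd,-W'b)$ and $(\varepsilon,C)$ have a ratio bounded above and below when $\|d\|t^2\le1$. For large fixed $M$, the mass outside the ball is $o(B_z(t))$. This proves A1(ii).

Finally, (3.2) gives $S(t_n)=n^{-1/(2\kappa-1)+o(1)}$ and $\delta_n=S(t_n)^{\kappa-1+o(1)}$. The calculation for $\underline\delta_n$ is identical.

(ii) For small $d$, the density of $\varepsilon+\rho(\varepsilon)'d$ is smooth, has bounded derivatives, and equals a translate of $f$ in the upper tail. Convolving with the normal component and expanding gives, uniformly for $x\ge t_0$ and small $d$,
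$$h_z^d(x)\asymp x^{-\xi-1},\qquad h_z^d(x)-h_{z'}^d(x)=-(m_z-m_{z'})'d\,f'(x)+O(\|d\|^2x^{-\xi-3}).$$
Since $-f'(x)\asymp x^{-\xi-2}$, we obtain $H_z^d\asymp S$ and A1(iii) with $p=-1$.

Given $(\varepsilon,Z)$, the threshold is normal with a bounded mean that is constant for large $\varepsilon$. For $\|d\|\le t^{-2}$, it follows that
$$P_z(-W'b>t)\asymp P_z(-W'b>t,\ \varepsilon\le t/2)\asymp P_z(C>t).$$
The probability that $W'd>t/2$ is negligible relative to these. Hence $A_z^d(t)\asymp B_z^d(t)\asymp P_z(C>t)$, which is A1(ii). The hazard rate of $C$ given $z$ has order $t$. This gives A1(i) and $t_n\asymp\underline t_n\asymp\sqrt{\log n}$. Substitute in (3.2). ∎

**Proof of Theorem 6.** Write $T=T_n$ and $a_T=\mathbb E\psi'(\varepsilon/T)\asymp S(T)$. With probability tending to one, all $\|W_i\|\le c_1T$. On this event, censored units contribute zero to $M_n$ whether we use $Y_i$ or $Y_i^*$. Therefore
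$$-T\frac{\partial M_n(b)}{\partial b'}=\frac1n\sum_i(\zeta_i-\bar\zeta)W_i'\,\psi'\Big(\frac{\varepsilon_i+W_i'd}T\Big).$$
Setting $d=0$ changes the right side by at most a constant times
$$\frac1{nT}\sum_i\|W_i\|^21\{\varepsilon_i>T/2\}=o_p(S(T)).$$
Replacing $\bar\zeta$ by $\mathbb E\zeta$ costs $O_p(S(T)\sqrt{T/n})=o_p(S(T))$. The remaining average has mean $a_T(\Gamma+o(1))$ and variance $O(TS(T)/n)=o(S(T)^2)$. Thus, uniformly on $\mathcal B$,
$$M_n(b)=M_n(\beta)-\frac{a_T}T(\Gamma+o_p(1))(b-\beta).$$

On the same event, $M_n(\beta)$ is the sample covariance of the independent bounded variables $\zeta$ and $\psi(\varepsilon/T)$. Since $\operatorname{Var}\psi(\varepsilon/T)\asymp S(T)$ and $nS(T)\to\infty$, Lindeberg's theorem gives
$$\sqrt n\,M_n(\beta)/\operatorname{sd}\psi(\varepsilon/T)\Rightarrow N(0,\operatorname{Var}\zeta).$$
The point $\beta+(T/a_T)\Gamma^{-1}M_n(\beta)$ converges to $\beta$ and makes $M_n$ of order $o_p(\sqrt{S(T)/n})$. Hence $M_n(\tilde\beta)$ has this order too. Substituting $\tilde\beta$ in the expansion proves the claim. ∎

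**Proof of Theorem 7.** The first step adapts the product-tail argument of Breiman (1965). Let $(b,g)$ be compatible. Its latent residual is $\varepsilon\Lambda+D$, where
$$\Lambda=e^{W'(\gamma-g)},\qquad D=W'(\beta-b)e^{-W'g}.$$
The variables $\Lambda$, $D$ and the threshold $-W'b\,e^{-W'g}$ have all moments. As in the proof of Theorem 2,
$$\mathbb E[\zeta_0\,\psi((\varepsilon\Lambda+D)/T)]=o(S(T)).$$

Fix $x_0>0$ and $m>\xi$, and split the expectation according to $\varepsilon$.

- The region $\varepsilon\le e_0$ contributes at most a constant times $P(e_0\Lambda+D>T)=o(S(T))$.
- By conditional Markov's inequality, the region $e_0<\varepsilon\le x_0T$ contributes at most a constant times $T^{-m}\mathbb E[\varepsilon^m;\,0<\varepsilon\le x_0T]+P(D>T/2)$. By Karamata's bound $\mathbb E[\varepsilon^m;\,0<\varepsilon\le x]\lesssim x^mS(x)$, this is $\lesssim x_0^{m-\xi}S(T)$ for large $T$.
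- By regular variation and (ii), the contribution of $\varepsilon>x_0T$, divided by $S(T)$, converges to $\int_{x_0}^\infty\mathbb E_\infty[\zeta_0\psi(x\Lambda)]\,\xi x^{-\xi-1}dx$. Here $\mathbb E_\infty$ denotes expectation under the limit law.

Letting $x_0\to0$ and changing variables gives $\mathbb E_\infty[\zeta_0\Lambda^\xi]=0$. By (iii), $g=\gamma$.

Now
$$Ye^{-W'\gamma}=\max\{0,\ (We^{-W'\gamma})'\beta+\varepsilon\}.$$
Conditions (i)–(iii) and uniform integrability imply ID3 for the regressors $We^{-W'\gamma}$. Theorem 2 gives $b=\beta$. Differentiating (4.1) in $w$ at a fixed error gives the marginal effect. ∎
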